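# Denoising Remembers the Prior: Identifiability and Sharp Stability for the Law of the MMSE Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the map that sends a prior to the law of its own MMSE estimate under (possibly degenerate) Gaussian noise. A recent analysis of Plug-and-Play methods controls this map in the Wasserstein distance up to an additive term of the size of the noise. We determine what happens below that level. The map is injective: one proximal step of the entropy, started at the denoised law, returns the noisy law exactly. It is also uniformly continuous over all priors, but not Lipschitz. In dimension $r$ and at unit noise level, a perturbation of the prior of size $\varepsilon\le r^{-1/2}$ in $\mathcal W_2$ moves the denoised law by at most a constant times $\varepsilon(r+\log\frac1\varepsilon)^{3/4}$. The inverse map has modulus $r(r+\log\frac1\varepsilon)^{-1/2}$. Both rates are attained up to absolute constants in every dimension.

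**Contents.** 1 Introduction · 2 The MMSE denoiser · 3 Main results · 4 Properties of the MMSE denoiser · 5 Proofs of the main results · 6 Conclusions and future work

## 1 Introduction

### 1.1 Problem statement and literature overview

Let $X$ be a random vector with law $\mu$, observed as
$$Z=X+\Upsilon,\qquad \Upsilon\sim\mathcal N(0,\Sigma)\ \text{ independent of }X .$$
The MMSE denoiser is $D_\mu(z)=\mathbb E[X\mid Z=z]$. We call the law $\widehat\mu$ of $D_\mu(Z)$ the *denoised law*. It is what one sees in an archive from which both the clean signals and the noisy inputs have been discarded. Our question is the following.

> Does the denoised law determine the prior, and how stably does each depend on the other?

The prior enters twice, through the input and through the denoiser, so the map $\mu\mapsto\widehat\mu$ is nonlinear. One cannot simply undo the denoiser, since it is itself unknown.

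#### 1.1.1 The denoiser as a function

Tweedie's formula [15] shows that the function $D_\mu$ determines the density of $Z$, and hence $\mu$. Empirical Bayes theory bounds the distance between two denoisers in terms of the noisy densities [9, 3]. Wu and Verdú [22] study the dependence of the optimal risk on the prior.

#### 1.1.2 The denoiser as a transport map

The distance from $\widehat\mu$ to $\mu$ governs the distortion-perception tradeoff [6] and the error of a final denoising step in generative models [2]. Denoising is connected to optimal transport in [7] and to the backward heat equation in [19].

#### 1.1.3 The denoiser inside a reconstruction method

For data $Y=AX+E$ with $E\sim\mathcal N(0,\Sigma_E)$, Wolf, Fadili, Guo and He [21] analyze the law of the Plug-and-Play (PnP) iterates
$$x_{k+1}=D_\mu\big(x_k+\gamma B(Y-Ax_k)\big).\tag{1}$$
Their bounds suggest the covariance $\Sigma=\gamma^2B\Sigma_EB^\top$. Suppose that this choice is made, that $X$ and $x_0$ lie in $\operatorname{ran}\Sigma$, and that $\gamma BA$ is the identity there. Then $x_k$ has law $\widehat\mu$ for every $k\ge1$. With $r=\operatorname{rank}\Sigma$ and $p\in[1,2]$, they prove [21, Section 4.2]
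$$\mathcal W_p(\widehat\mu,\widehat\nu)\le 2\sqrt{\lambda_{\max}(\Sigma)\,r}+\mathcal W_p(\mu,\nu).\tag{2}$$
The right-hand side does not vanish as $\nu\to\mu$.

### 1.2 Contributions

We describe the map $\mu\mapsto\widehat\mu$ at the scales that (2) does not resolve.

- **Identifiability.** We prove that $\widehat\mu$ determines $\mu$ and give a variational inversion formula. The noisy law and the denoiser are recovered with Hölder stability. For a general forward operator, we identify exactly what the law of $\mathbb E[X\mid Y]$ retains.
- **Stability of the denoised law.** We find the modulus of continuity in $\mathcal W_1$ and $\mathcal W_2$ up to absolute constants, jointly in the distance, the dimension and the support radius. In $\mathcal W_2$ the best Lipschitz constant grows like the power $3/2$ of the radius.
- **Stability of the prior.** We find the modulus of continuity of the inverse map in $\mathcal W_2$, again up to absolute constants.

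### 1.3 Relation to prior work

The closest result is (2). We show that it has the right order for isotropic noise once the priors are one noise standard deviation apart, and we replace it below that scale. We are not aware of an earlier identifiability statement for $\widehat\mu$, or of an earlier sharp modulus in either direction.

Several ideas come from elsewhere. Our inversion formula rests on the observation that Tweedie's formula is the optimality condition of the Jordan–Kinderlehrer–Otto (JKO) step [10]. Recovering a convex potential from the image of its own Gibbs measure under its gradient is the theme of moment measures [4, 17].

The logarithmic rate of Gaussian deconvolution in fixed dimension is classical [12, 5], and inversion inequalities in $\mathcal W_1$ appear in [16]. We use the band-limited kernels of that literature, with an additional argument that gives $\mathcal W_2$ bounds free of moment constants and sharp in the dimension.

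Our lower bounds use moment matching as in [23], the all-or-nothing behavior of the MMSE [13], and a Berry–Esseen estimate familiar from channel coding [14]. Priors trained on archives of earlier reconstructions are studied in [18], with emphasis on the directions that the forward operator does not see.

### Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The letters $c,C$ denote positive absolute constants. The standard Gaussian density is $\varphi$, and densities are identified with their measures. The $p$-Wasserstein distance is $\mathcal W_p$, the relative entropy is $\mathrm{KL}$, and $T_\#\mu$ is the pushforward of $\mu$ by $T$.

## 2 The MMSE denoiser

As in [21], priors are compactly supported in $\operatorname{ran}\Sigma$. We measure lengths in the noise norm $|x|=\langle x,\Sigma^+x\rangle^{1/2}$. Conditional expectation commutes with linear changes of variables, so from now on
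$$Z=X+G,\qquad G\sim\mathcal N(0,I_r),\qquad r\ge1 .$$
For $\Sigma=\sigma^2I_r$ this means that lengths are in units of $\sigma$. For other covariances, Euclidean bounds follow from the equivalence of the two norms.

The density of $Z$ is $f_\mu=\mu*\varphi$, and
$$D_\mu(z)=\frac{\int x\,\varphi(z-x)\,d\mu(x)}{f_\mu(z)},\qquad \widehat\mu=(D_\mu)_\#f_\mu .$$
Set $\psi_\mu(z)=\frac12|z|^2+\log f_\mu(z)$. Differentiation under the integral gives the classical identities (see [21, Section 4.1])
$$\nabla\psi_\mu=D_\mu,\qquad \nabla^2\psi_\mu(z)=\Gamma_\mu(z):=\operatorname{Cov}(X\mid Z=z).\tag{3}$$
Thus $\psi_\mu$ is convex, and $D_\mu$ is $M^2$-Lipschitz when $|X|\le M$. By orthogonality,
$$\mathbb E|X-D_\mu(Z)|^2+\mathbb E|Z-D_\mu(Z)|^2=r.\tag{4}$$
In particular, $\mathcal W_2(\mu,\widehat\mu)$ and $\mathcal W_2(f_\mu,\widehat\mu)$ are at most $\sqrt r$.

## 3 Main results

### 3.1 Main assumptions

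**(A1)** The noise covariance is known and is the same for all priors being compared.

**(A2)** The priors belong to $\mathcal P_M$, the set of compactly supported probability measures on $\{x\in\mathbb R^r:|x|\le M\}$, where $M\in[1,\infty]$.

The value $M=\infty$ is allowed and gives bounds that do not depend on the supports. No density, smoothness or log-concavity is required. Proofs are deferred to Section 5.

### 3.2 Recovery of the prior from the denoised law

For a probability density $g$ with finite second moment, define
$$\Phi_\mu(g)=\int g\log g+\tfrac12\mathcal W_2^2(g,\widehat\mu).$$
This functional depends on $\mu$ only through $\widehat\mu$.

**Theorem 3.1.** *Let $\mu,\nu\in\mathcal P_M$.*

*(i) The density $f_\mu$ is the unique minimizer of $\Phi_\mu$. Consequently, $\widehat\mu=\widehat\nu$ implies $\mu=\nu$.*

*(ii) Put $\varepsilon=\mathcal W_2(\widehat\mu,\widehat\nu)$ and $\delta=(\varepsilon^2+2\sqrt r\,\varepsilon)^{1/2}$. Then*
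$$\mathcal W_2(f_\mu,f_\nu)\le\delta,\qquad \mathrm{KL}(f_\mu\|f_\nu)+\mathrm{KL}(f_\nu\|f_\mu)\le\delta^2 .$$
*If $M<\infty$, then also $\|D_\mu-D_\nu\|_{L^2(f_\mu)}\le\varepsilon+\sqrt2M\delta$.*

An MMSE denoiser can therefore be reconstructed from the distribution of its outputs, without any input-output pairs. The result extends to inverse problems.

**Corollary 3.2.** *Let $Y=AX+E$, where $A\in\mathbb R^{m\times n}$ and $E\sim\mathcal N(0,\Sigma_E)$ is independent of $X$, with $\Sigma_E$ positive definite. Two compactly supported priors give the same law of $\mathbb E[X\mid Y]$ if and only if they give the same law of $\mathbb E[X\mid AX]$.*

At the level of distributions, information is thus lost only through the kernel of $A$.

### 3.3 Sharp stability estimates

#### 3.3.1 From the prior to the denoised law

Define
$$\omega_p(\varepsilon)=\sup\{\mathcal W_p(\widehat\mu,\widehat\nu):\ \mu,\nu\in\mathcal P_M,\ \mathcal W_p(\mu,\nu)\le\varepsilon\}.$$
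If $(X,X')$ is an optimal coupling, the laws of $(1-s)X+sX'$ stay in $\mathcal P_M$. Cutting this path into equal pieces gives
$$\omega_p(\varepsilon')\le(1+\varepsilon'/\varepsilon)\,\omega_p(\varepsilon)\qquad(\varepsilon,\varepsilon'>0).\tag{5}$$

**Theorem 3.3.** *Let $p\in[1,2]$ and $0<\varepsilon\le1$. Set*
$$R=\min\Big\{M,\sqrt{r+\log(1/\varepsilon)}\Big\},\qquad \Psi_p(R)=\min\big\{R^{2-1/p}\varepsilon,\ R\,\varepsilon^{1/p}\big\}.\tag{6}$$
*Then*
$$\omega_1(\varepsilon)\asymp R\varepsilon,\qquad \omega_2(\varepsilon)\asymp\min\big\{R^{3/2}\varepsilon,\ R\sqrt\varepsilon\big\}.$$
*For $1<p<2$, we have $\Psi_p(R)\lesssim\omega_p(\varepsilon)\lesssim r^{(2-p)/(4p)}\,\Psi_p(R)$.*

**Remark 3.4.**

(i) For $M=\infty$, the theorem, inequality (2) and the example of two Dirac masses give the whole curve:
$$\omega_2(\varepsilon)\asymp\begin{cases}\varepsilon\,(r+\log(1/\varepsilon))^{3/4},&0<\varepsilon\le r^{-1/2},\\ \sqrt{r\varepsilon},&r^{-1/2}\le\varepsilon\le1,\\ \sqrt r+\varepsilon,&\varepsilon\ge1.\end{cases}$$
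A perturbation as small as the noise in one coordinate can move the denoised law by a fixed fraction of the full noise norm.

(ii) For finite $M$, the best Lipschitz constant is of order $M$ in $\mathcal W_1$ and $M^{3/2}$ in $\mathcal W_2$, in every dimension. Both grow more slowly than the bound $M^2$ for the denoiser itself.

(iii) Let $\mu^N$ be the empirical measure of $N$ samples, and suppose $\mathbb E\,\mathcal W_2(\mu,\mu^N)\le\varepsilon_N\le1$. By (5),
$$\mathbb E\,\mathcal W_2\big(\widehat\mu,\widehat{\mu^N}\big)\le2\omega_2(\varepsilon_N)\lesssim\varepsilon_N\big(r+\log(1/\varepsilon_N)\big)^{3/4}.$$
This removes the non-vanishing term from the sampling bound in [21, Section 4.2].

#### 3.3.2 From the denoised law to the prior

**Theorem 3.5.** *For $0<\varepsilon\le1$,*
$$\sup\{\mathcal W_2(\mu,\nu):\ \mu,\nu\in\mathcal P_\infty,\ \mathcal W_2(\widehat\mu,\widehat\nu)\le\varepsilon\}\asymp\frac{r}{\sqrt{r+\log(1/\varepsilon)}} .$$
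*The same holds with $\mathcal P_M$ in place of $\mathcal P_\infty$ whenever $M\ge2\sqrt{r+\log(1/\varepsilon)}$.*

To locate the prior within a sufficiently small fraction of the noise norm, one must in the worst case know $\widehat\mu$ to accuracy $e^{-cr}$. By Theorem 3.1, accuracy polynomial in $1/r$ and $1/M$ is enough to recover the denoiser.

## 4 Properties of the MMSE denoiser

In this section $p\in[1,2]$ and $\varepsilon\in(0,1]$ are fixed, $R$ is given by (6), and
$$t=\min\Big\{3M,\ 17\sqrt{r+\log(1/\varepsilon)}\Big\}\in[1,17R].$$

### 4.1 Tails of the denoising error

**Lemma 4.1.** *Let $X\sim\mu\in\mathcal P_M$ and $Z=X+G$. Set*
$$S=|X-D_\mu(Z)|+(\operatorname{tr}\Gamma_\mu(Z))^{1/2}.$$
*Then $\mathbb E[S^4\mathbf 1_{S>t}]\lesssim\varepsilon^4$. Moreover, for $k\in[1,2]$ and any random variable $\xi\ge0$ on the same probability space,*
$$\mathbb E[\xi S^k]\lesssim R^k\,\mathbb E\xi+\varepsilon^2(\mathbb E\xi^2)^{1/2}.\tag{7}$$

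*Proof.* We have $S\le3M$, so the first claim is trivial if $t=3M$. Otherwise let $a=\mathbb E[|G|^2\mid Z]^{1/2}$. Since $X-D_\mu(Z)=\mathbb E[G\mid Z]-G$ and $\operatorname{tr}\Gamma_\mu(Z)\le a^2$, we have $S\le|G|+2a$. Hence
$$\frac{S^2}{36}\le\frac13\cdot\frac{|G|^2}4+\frac23\cdot\frac{a^2}4 .$$
Convexity and the conditional Jensen inequality give $\mathbb Ee^{S^2/36}\le\mathbb Ee^{|G|^2/4}=2^{r/2}$. As $S^4\lesssim e^{S^2/72}$, it follows that
$$\mathbb E[S^4\mathbf 1_{S>t}]\lesssim2^{r/2}e^{-t^2/72}\le\varepsilon^4.$$
For (7), split at $S=t$ and apply Cauchy–Schwarz on $\{S>t\}$, where $S^{2k}\le S^4$. ∎

### 4.2 Stability under arbitrary perturbations

**Proposition 4.2.** *For every coupling $(X,X')$ of $\mu,\nu\in\mathcal P_M$,*
$$\mathcal W_p^p(\widehat\mu,\widehat\nu)\lesssim\mathbb E|X-X'|^p+R^p\,\mathbb E\min\{1,|X-X'|\}+\varepsilon^2 .$$

*Proof.* Given $(X,X')$, draw $(Z,Z')$ from a maximal coupling of $\mathcal N(X,I_r)$ and $\mathcal N(X',I_r)$. The event $\mathcal E=\{Z=Z'\}$ satisfies
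$$\mathbb P(\mathcal E^c)\le\mathbb E\min\{1,|X-X'|\}.$$
Let $S$ and $S'$ be the variables of Lemma 4.1 for $(X,Z)$ and $(X',Z')$. On $\mathcal E^c$ we use
$$|D_\mu(Z)-D_\nu(Z')|\le S+S'+|X-X'|.$$

On $\mathcal E$ we compare both denoisers with
$$m(z)=\mathbb E[X\mid\mathcal E,Z=z],\qquad m'(z)=\mathbb E[X'\mid\mathcal E,Z=z].$$
By Jensen's inequality, $\mathbb E[\mathbf 1_{\mathcal E}|m(Z)-m'(Z)|^p]\le\mathbb E|X-X'|^p$. With $\alpha=\mathbb P(\mathcal E\mid Z)$, we claim that
$$\alpha\,|m(Z)-D_\mu(Z)|^p\le2\,\mathbb E[\mathbf 1_{\mathcal E^c}S^p\mid Z].\tag{8}$$
If $\alpha\ge\frac12$, this follows from Jensen's inequality and the identity
$$\alpha\,(m(Z)-D_\mu(Z))=-\mathbb E[\mathbf 1_{\mathcal E^c}(X-D_\mu(Z))\mid Z].$$
If $\alpha<\frac12$, the left side of (8) is at most
$$\mathbb E[|X-D_\mu(Z)|^p\mid Z]\le(\operatorname{tr}\Gamma_\mu(Z))^{p/2}\le2(1-\alpha)(\operatorname{tr}\Gamma_\mu(Z))^{p/2},$$
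which again gives (8).

Since $Z=Z'$ on $\mathcal E$, the same argument applies to $m'$ and $D_\nu$. Altogether,
$$\mathbb E|D_\mu(Z)-D_\nu(Z')|^p\lesssim\mathbb E|X-X'|^p+\mathbb E[\mathbf 1_{\mathcal E^c}(S^p+S'^p)].$$
Now apply (7) with $\xi=\mathbf 1_{\mathcal E^c}$. ∎

### 4.3 Stability under small displacements

The Jacobian of the denoiser can be as large as $R^2$. However, its quadratic form in a direction independent of the noise is only of order $R$ on average. This is the source of the exponent $2-1/p$.

**Proposition 4.3.** *Let $X\sim\mu$ and $X+U\sim\nu$, with $\mu,\nu\in\mathcal P_M$, $|U|\le1$ and $\mathbb E|U|^p\le\varepsilon^p$. Then*
$$\mathcal W_p(\widehat\mu,\widehat\nu)\lesssim r^{(2-p)/(4p)}R^{2-1/p}\varepsilon .$$

*Proof.* Take $G$ independent of $(X,U)$. For $s\in[0,1]$, put $X_s=X+sU$ and $Z_s=X_s+G$, and let $D_s$ be the denoiser of the law of $X_s$. Write $\widehat X_s=D_s(Z_s)$ and $\Gamma=\nabla D_s(Z_s)$, and let $S$ be the corresponding variable of Lemma 4.1.

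We have $\partial_s\varphi(z-X_s)=\langle U,z-X_s\rangle\varphi(z-X_s)$. Differentiating the quotient that defines $D_s$, and then its argument, gives
$$\frac{d}{ds}\widehat X_s=\mathbb E[U\mid Z_s]+\mathbb E\big[(X_s-\widehat X_s)\langle U,G\rangle\mid Z_s\big]+\Gamma U.\tag{9}$$
The first term has $L^p$ norm at most $\varepsilon$. By Jensen's inequality and (7), the $p$-th moment of the second is at most
$$\mathbb E[S^p|\langle U,G\rangle|^p]\lesssim R^p\varepsilon^p.$$

For the third term, write $U=|U|e$ with $|e|=1$. Gaussian integration by parts, conditionally on $(X,U)$, followed by (7), yields
$$\mathbb E\big[|U|^p\langle e,\Gamma e\rangle\big]=\mathbb E\big[|U|^p\langle e,G\rangle\langle e,\widehat X_s-X_s\rangle\big]\lesssim R\varepsilon^p,$$
$$\mathbb E\big[|U|^p\operatorname{tr}\Gamma\big]=\mathbb E\big[|U|^p\langle G,\widehat X_s-X_s\rangle\big]\lesssim\sqrt r\,R\varepsilon^p .$$
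Since $\Gamma$ is positive semidefinite, $|\Gamma e|^2\le\operatorname{tr}\Gamma\cdot\langle e,\Gamma e\rangle$. Therefore, on $\{S\le t\}$,
$$|\Gamma e|^p\le t^{2p-2}(\operatorname{tr}\Gamma)^{1-p/2}\langle e,\Gamma e\rangle^{p/2}.$$
On $\{S>t\}$ we have $|\Gamma U|^p\le S^4$. Hölder's inequality and Lemma 4.1 give
$$\mathbb E|\Gamma U|^p\lesssim r^{(2-p)/4}R^{2p-1}\varepsilon^p.$$
Integrating (9) over $[0,1]$ and using Minkowski's inequality completes the proof. ∎

## 5 Proofs of the main results

### 5.1 Proof of Theorem 3.1

(i) Let $g$ be a density with finite second moment. By the gluing lemma, there are $Z\sim f_\mu$ and $Z'\sim g$ such that $\widehat X=D_\mu(Z)$ and $Z'$ are optimally coupled. By (3),
$$\psi_\mu(Z')-\psi_\mu(Z)-\langle\widehat X,Z'-Z\rangle\ge0.\tag{10}$$
Equivalently,
$$\log f_\mu(Z')+\tfrac12|Z'-\widehat X|^2\ge\log f_\mu(Z)+\tfrac12|Z-\widehat X|^2 .$$
All terms are integrable, since $|\log f_\mu|$ grows at most quadratically. Taking expectations and adding $\mathrm{KL}(g\|f_\mu)$ to both sides gives
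$$\Phi_\mu(g)\ge\Phi_\mu(f_\mu)+\mathrm{KL}(g\|f_\mu).$$
So $f_\mu$ is the unique minimizer. It determines $\mu$ because the Fourier transform of $\varphi$ has no zeros.

(ii) We use the variational inequality for the JKO step [1, Theorem 4.1.2(ii), Lemma 9.2.7 and Proposition 9.3.9]. It states that if $\lambda$ has finite second moment and $g_*$ minimizes $\Phi(g)=\int g\log g+\frac12\mathcal W_2^2(g,\lambda)$, then
$$\Phi(g)\ge\Phi(g_*)+\tfrac12\mathcal W_2^2(g,g_*)$$
for every density $g$ with finite second moment.

Apply it to $\Phi_\mu$ at $f_\nu$ and to $\Phi_\nu$ at $f_\mu$, and add. The entropies cancel, leaving
$$\mathcal W_2^2(f_\mu,f_\nu)\le\tfrac12\big[\mathcal W_2^2(f_\nu,\widehat\mu)-\mathcal W_2^2(f_\nu,\widehat\nu)\big]+\tfrac12\big[\mathcal W_2^2(f_\mu,\widehat\nu)-\mathcal W_2^2(f_\mu,\widehat\mu)\big].$$
By the triangle inequality and (4), each bracket is at most $\delta^2$. This proves the first bound.

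Next choose $Z\sim f_\mu$ and $Z'\sim f_\nu$ so that $\widehat X=D_\mu(Z)$ and $\widehat X'=D_\nu(Z')$ are optimally coupled. Since $\psi_\nu$ is convex with $M^2$-Lipschitz gradient, [11, Theorem 2.1.5] gives
$$\psi_\nu(Z)-\psi_\nu(Z')-\langle\widehat X',Z-Z'\rangle\ge\frac{|D_\nu(Z)-\widehat X'|^2}{2M^2},$$
where the right side is read as zero if $M=\infty$. Add (10), which holds pointwise, and take expectations:
$$\mathrm{KL}(f_\mu\|f_\nu)+\mathrm{KL}(f_\nu\|f_\mu)+\frac{\mathbb E|D_\nu(Z)-\widehat X'|^2}{2M^2}\le\mathbb E\langle\widehat X-\widehat X',Z-Z'\rangle .$$
By (4), $\|Z-Z'\|_{L^2}\le\varepsilon+2\sqrt r$, so the right side is at most $\delta^2$. The two remaining bounds follow, the last by the triangle inequality. ∎

### 5.2 Proof of Corollary 3.2

Put $\bar X=\mathbb E[X\mid AX]$. Then $A\bar X=AX$ and $\mathbb E[X\mid Y]=\mathbb E[\bar X\mid A\bar X+E]$. Hence the law of $\bar X$ determines that of $\mathbb E[X\mid Y]$.

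For the converse, whiten the data so that $\Sigma_E=I_m$. The law of $A\,\mathbb E[X\mid Y]$ is the denoised law of $A_\#\mu$. By Theorem 3.1, the two priors therefore have the same image $\lambda$ under $A$.

For the two priors, write $\mathbb E[X\mid AX=u]=h_i(u)$ with $i=1,2$. The estimators are the continuous functions
$$F_i(y)=\int h_i\,d\lambda_y,\qquad d\lambda_y(u)\propto\varphi(y-u)\,d\lambda(u),$$
and $AF_1=AF_2=D_\lambda$. The symmetrized relative entropy of $\lambda_y$ and $\lambda_{y'}$ equals $\langle y-y',D_\lambda(y)-D_\lambda(y')\rangle$. So $D_\lambda(y)=D_\lambda(y')$ implies $F_1(y)=F_1(y')$.

Let $Y\sim f_\lambda$. Since $F_1(Y)$ and $F_2(Y)$ have the same law, $F_2(Y)$ lies almost surely in the $\sigma$-compact set $F_1(\mathbb R^m)$. If $F_2(Y)=F_1(y)$, applying $A$ gives $D_\lambda(Y)=D_\lambda(y)$, and so $F_2(Y)=F_1(Y)$. Thus $((h_1-h_2)\lambda)*\varphi=0$, and $h_1=h_2$ holds $\lambda$-almost everywhere. ∎

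### 5.3 Proof of Theorem 3.3

**Upper bounds.** Let $(X,X')$ be a coupling of $\mu$ and $\nu$ with $\mathbb E|X-X'|^p\le\varepsilon^p$. Since $\mathbb E|X-X'|\le\varepsilon$, Proposition 4.2 gives $\omega_p(\varepsilon)\lesssim R\varepsilon^{1/p}$. This settles $p=1$.

For the other term of the minimum, put $U=(X'-X)\mathbf 1_{|X'-X|\le1}$. Proposition 4.3 applies to the pair $(X,X+U)$. The vectors $X+U$ and $X'$ differ with probability at most $\varepsilon^p$, so by Proposition 4.2 their denoised laws are within $CR\varepsilon$ of each other. The triangle inequality gives
$$\omega_p(\varepsilon)\lesssim r^{(2-p)/(4p)}R^{2-1/p}\varepsilon.$$

**Lower bounds.** We use paths of priors along which denoised mass crosses a wide and almost empty region.

**Lemma 5.1.** *Let $(\mu_s)_{0\le s\le1}$ be a random path in $\mathcal P_M$ with finitely many realizations, each satisfying $\mathcal W_p(\mu_s,\mu_{s'})\le\ell|s-s'|$. Let $0\le a<b$, $\eta>0$, and let $J\ge1$ be an integer with $J\varepsilon\le\ell$. Suppose that*
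$$\mathbb E\widehat\mu_1(|x|\ge b)-\mathbb E\widehat\mu_0(|x|\ge b)\ge\eta,\qquad \sup_s\mathbb E\widehat\mu_s(a<|x|<b)\le\frac\eta{2J}.$$
*Then*
$$\omega_p(\varepsilon)\ge\frac{(b-a)\,\eta^{1/p}}{4\ell}\,J^{1-1/p}\,\varepsilon .$$

*Proof.* Every coupling of $\widehat\mu_s$ and $\widehat\mu_{s'}$ moves a mass of at least $\widehat\mu_{s'}(|x|\ge b)-\widehat\mu_s(|x|>a)$ over a distance of at least $b-a$. Sum over consecutive points of the grid $\{0,1/J,\dots,1\}$ and take expectations. This gives
$$J\,\omega_p(\ell/J)^p\ge(b-a)^p\,\eta/2.$$
By (5), $\omega_p(\ell/J)\le\frac{2\ell}{J\varepsilon}\,\omega_p(\varepsilon)$, and the claim follows. ∎

The function $\Psi_p(\rho)=\rho\varepsilon\min\{\rho,1/\varepsilon\}^{1-1/p}$ is increasing and satisfies $\Psi_p(2\rho)\le4\Psi_p(\rho)$. It is therefore enough to prove $\omega_p(\varepsilon)\gtrsim\Psi_p(\rho)$ separately for
$$\rho=\min\{M,\sqrt{\log(1/\varepsilon)}\}\qquad\text{and}\qquad\rho=\min\{M,\sqrt r\}.$$
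Two Dirac masses show that $\omega_p(\varepsilon)\ge\varepsilon$, so we may assume that $\rho$ exceeds a large absolute constant. Examples in lower dimension embed in $\mathbb R^r$, since the denoiser ignores the additional noise coordinates.

**First example: a rare atom.** Let $\rho=\min\{M,\sqrt{\log(1/\varepsilon)}\}\ge24$, and define $q$ by $q/(1-q)=e^{-\rho^2/2}$. On the line, take
$$\mu_s=(1-q)\delta_0+q\delta_h,\qquad h=\rho-1+s .$$
We may use $\ell=q^{1/p}$. The denoiser is $h\,w(z)$, where the posterior weight $w$ of the atom at $h$ satisfies
$$\log\frac{w}{1-w}=hz-\frac{h^2+\rho^2}2 .$$
Set $a=\rho/4$ and $b=\rho/2$.

If $a<hw<b$, then $\frac14<w<\frac23$. This confines $z$ to an interval of length $(\log6)/h$, on which the noisy density $q\varphi(z-h)/w$ is at most $1.6\,q$. Hence $\widehat\mu_s(a<|x|<b)\le4q/\rho$.

The inequality $hw\ge b$ forces $w\ge\frac12$, and therefore $z\ge(h^2+\rho^2)/(2h)\ge\rho$. For $s=1$ it is equivalent to $z\ge\rho$. With $g\sim\mathcal N(0,1)$, it follows that
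$$\widehat\mu_1(|x|\ge b)-\widehat\mu_0(|x|\ge b)\ge q\,\mathbb P(0\le g<1)\ge q/3 .$$
Take $\eta=q/3$ and $J=\lfloor\rho/24\rfloor$. Then $J\varepsilon\le\rho e^{-\rho^2}\le q\le\ell$, and Lemma 5.1 gives $\omega_p(\varepsilon)\gtrsim\rho^{2-1/p}\varepsilon\ge\Psi_p(\rho)$.

**Second example: an empirical prior at its memorization threshold.** Let $n=\lfloor\min\{r,M^2/4\}\rfloor$, which we may assume is large. Let $\pi$ be uniform on $\{\pm1\}^n$, and let $\pi_N$ be the empirical measure of independent samples $x_1,\dots,x_N$ from $\pi$. Define $\mu_s$ as the dilation of $\frac12(\pi+\pi_N)$ by the factor
$$h=1+\ell s/\sqrt n .$$
Here $\ell\ge1$ is an absolute constant chosen below. For large $n$ we have $h\in[1,2]$. The path then lies in $\mathcal P_M$ and is $\ell$-Lipschitz in $\mathcal W_p$.

*Step 1: the denoiser.* Let $m=\tanh(hz)$, taken coordinatewise, and put
$$L_i=\frac1N\prod_{j=1}^n\big(1+\tanh(h\,x_{ij}z_j)\big).$$
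Bayes' formula gives $D_{\mu_s}(z)=hu$, where
$$u=\frac{m+\sum_iL_ix_i}{1+\sum_iL_i}=m+w\,(x_1-m)+\frac{v}{1+\sum_iL_i},\tag{11}$$
$$w=\frac{L_1}{1+\sum_iL_i},\qquad v=\sum_{i\ge2}L_i(x_i-m).$$

By exchangeability, $\mathbb E\widehat\mu_s$ is the law of $hu$ evaluated at the following input. With probability $\frac12$, take $Z=hx_1+G$; we call this the *planted* case and write $\mathbb E_*$ and $\mathbb P_*$ for it. Otherwise take $Z=hx_0+G$ with a fresh $x_0\sim\pi$.

In both cases $Z$ has the same law, and $x_2,\dots,x_N$ are independent of $(x_1,Z)$. For $i\ge2$ and bounded $F$,
$$N\,\mathbb E[L_iF(x_i,Z)\mid Z]=\mathbb E_*[F(x_1,Z)\mid Z].\tag{12}$$
Under $\mathbb P_*$ and given $Z$, the vector $x_1$ has independent coordinates, mean $m$, and covariance at most $I_n$.

*Step 2: choice of $N$ and $\ell$.* Under $\mathbb P_*$, $\log(NL_1)$ is a sum of $n$ independent copies of $\log(1+\tanh(h^2+hg))$. Uniformly in $h\in[1,2]$, this variable has bounded third absolute moment and variance bounded away from zero. By the Berry–Esseen theorem, $\log L_1$ falls in any given unit interval with probability $O(n^{-1/2})$. Summing over unit intervals gives
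$$\mathbb E_*\min\{L_1,1/L_1\}\lesssim n^{-1/2}.\tag{13}$$

The mean $I(h)>0$ of one summand is the mutual information of the binary-input Gaussian channel with amplitude $h$. By the I-MMSE identity [8], $I'(h)$ is $h$ times the MMSE of the input sign. Hence $I'\ge c$ on $[1,2]$. Choose
$$N=\Big\lceil\exp\Big(nI\big(1+\tfrac{\ell}{2\sqrt n}\big)\Big)\Big\rceil .$$
Then $\mathbb E_*\log L_1$ is at most $-c\ell\sqrt n/2$ at $s=0$ and at least $c\ell\sqrt n/2-1$ at $s=1$, while its variance is $O(n)$. By Chebyshev's inequality, we can fix $\ell$ so that
$$\mathbb P_*(L_1>1)\le\tfrac18\ \text{ at }s=0,\qquad \mathbb P_*(L_1>1)\ge\tfrac78\ \text{ at }s=1.\tag{14}$$

*Step 3: the other samples are negligible.* Put
$$\kappa^2=\max_{1\le h\le2}\mathbb E\tanh^2(h^2+hg)<1,\qquad\tau=(1-\kappa)/9 .$$
By (12) and (13),
$$\mathbb P\big(\max_{i\ge2}L_i>1\big)\le\mathbb E_*[L_1^{-1}\mathbf 1_{L_1>1}]\lesssim n^{-1/2}.$$
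Outside this event, $v$ equals $v'=\sum_{i\ge2}L_i\mathbf 1_{L_i\le1}(x_i-m)$. By (12), Cauchy–Schwarz and the covariance bound of Step 1,
$$|\mathbb E[v'\mid Z]|\le\big|\mathbb E_*[\mathbf 1_{L_1\le1}(x_1-m)\mid Z]\big|\le1 .$$
The summands of $v'$ are independent given $Z$, and $|x_i-m|^2\le4n$. Therefore
$$\mathbb E|v'|^2\le1+4n\,\mathbb E_*[L_1\mathbf 1_{L_1\le1}]\lesssim\sqrt n .$$
We conclude that $\mathbb P(|v|>\tau\sqrt n)\lesssim n^{-1/2}$.

*Step 4: the denoised law has a gap.* Let $\zeta=1$ if we are in the planted case and $L_1>1$, and let $\zeta=0$ otherwise. We have $w\le L_1$. Since $\mathbb E[\sum_{i\ge2}L_i\mid x_1,Z]\le1$, we also have $\mathbb E[1-w\mid x_1,Z]\le2/L_1$. So (13) gives $\mathbb E_*|w-\zeta|\lesssim n^{-1/2}$. In the other case, $\mathbb Ew\le1/N\lesssim n^{-1/2}$.

Finally, $|m|^2$ is a sum of $n$ independent variables in $[0,1]$, each with mean at most $\kappa^2$. Outside an event of probability $O(n^{-1/2})$, we therefore have
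$$|v|\le\tau\sqrt n,\qquad|w-\zeta|\le\tau,\qquad|m|\le(\kappa+\tau)\sqrt n .$$
By (11), $u$ is then within $3\tau\sqrt n$ of $x_1$ if $\zeta=1$, and of $m$ if $\zeta=0$. For large $n$, also $0\le|hu|-|u|\le\ell\le\tau\sqrt n$. Hence
$$|hu|\ge b:=(1-3\tau)\sqrt n\ \text{ if }\zeta=1,\qquad|hu|\le a:=(\kappa+5\tau)\sqrt n\ \text{ if }\zeta=0.$$
Here $b-a=\tau\sqrt n$. Uniformly in $s$, we obtain
$$\mathbb E\widehat\mu_s(a<|x|<b)\lesssim n^{-1/2},\qquad\mathbb E\widehat\mu_s(|x|\ge b)=\tfrac12\mathbb P_*(L_1>1)+O(n^{-1/2}).$$
By (14), Lemma 5.1 applies with $\eta=\frac14$ and $J=\lfloor\min\{1/\varepsilon,c\sqrt n\}\rfloor$ for a small enough $c$. It gives $\omega_p(\varepsilon)\gtrsim\Psi_p(\sqrt n)$. Since $\sqrt n\asymp\min\{M,\sqrt r\}$, the proof is complete. ∎

### 5.4 Proof of Theorem 3.5

We first prove a deconvolution inequality whose constants do not involve the priors.

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, for all $b\ge1$ and $\mu,\nu\in\mathcal P_\infty$,*
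$$\mathcal W_2(\mu,\nu)\lesssim\frac{\sqrt r}b+e^{C_0rb^2}\,\mathcal W_2(f_\mu,f_\nu).$$

*Proof. Step 1: kernels.* On $\mathbb R$, let $k_0$ be the probability density proportional to the sum of $(\sin(x/4)/x)^4$ and its translate by $2\pi$. Its Fourier transform is supported in $[-1,1]$, and $k_0(x)\asymp(1+|x|)^{-4}$. Put $k(x)=b\,k_0(bx)$, so that
$$k(x-y)\lesssim(1+b|y|)^4k(x).$$

Fix a smooth even cutoff $\vartheta$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\chi$ have Fourier transform $e^{\xi^2/2}\vartheta(\xi/b)$. Six integrations by parts give $|\chi(x)|\le e^{Cb^2}(1+|x|)^{-6}$. We have $(k*\chi)*\varphi=k$, and
$$|k*\chi|*\varphi\le k*(|\chi|*\varphi)\le e^{C_0b^2}k .$$
Let $K$ and $H$ be the $r$-fold tensor powers of $k$ and $k*\chi$. With $\Lambda=e^{C_0rb^2}$, they satisfy
$$H*\varphi=K,\qquad|H|*\varphi\le\Lambda K,\qquad\|H\|_{L^1}\le\Lambda.\tag{15}$$
The measures $\mu'=\mu*K$ and $\nu'=\nu*K$ have finite second moments. They lie within $C\sqrt r/b$ of $\mu$ and $\nu$ in $\mathcal W_2$.

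*Step 2: removing the negative part of $H$.* Extend $\mathcal W_2^2$ to finite measures of equal mass as the optimal transport cost. This cost is homogeneous of degree one, and it does not increase when the same measure is added to both arguments. Put $\delta=\mathcal W_2(f_\mu,f_\nu)$ and write $H=H_+-H_-$. Translating an optimal coupling gives
$$\mathcal W_2(H_\pm*f_\mu,H_\pm*f_\nu)\le\sqrt\Lambda\,\delta.$$
By (15), $\mu'+H_-*f_\mu=H_+*f_\mu$, and likewise for $\nu$. The triangle inequality yields
$$\mathcal W_2(\mu'+H_-*f_\mu,\ \nu'+H_-*f_\mu)\le2\sqrt\Lambda\,\delta .$$
Again by (15), the measure $\Lambda\mu'-H_-*f_\mu$ is nonnegative. Add it to both arguments and normalize. With $\theta=1/(1+\Lambda)$, we get
$$\mathcal W_2\big(\mu',\ (1-\theta)\mu'+\theta\nu'\big)\le2\delta .$$

Now let $m_j=(1-\theta)^j\mu'+(1-(1-\theta)^j)\nu'$. The pair $(m_j,m_{j+1})$ is obtained from $(m_0,m_1)$ by multiplying by $(1-\theta)^j$ and adding a common measure. Thus $\mathcal W_2(m_j,m_{j+1})\le2\delta(1-\theta)^{j/2}$. Since $m_j\to\nu'$ in $\mathcal W_2$, summation gives $\mathcal W_2(\mu',\nu')\le4(1+\Lambda)\delta$. ∎

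**Upper bound.** Put $L=\log(1/\varepsilon)$. If $L\le4C_0r$, then (4) gives
$$\mathcal W_2(\mu,\nu)\le2\sqrt r+1\lesssim r/\sqrt{r+L}.$$
Otherwise take $b^2=L/(4C_0r)$. By Theorem 3.1, $\mathcal W_2(f_\mu,f_\nu)\le\sqrt3\,r^{1/4}e^{-L/2}$. Lemma 5.2 then gives
$$\mathcal W_2(\mu,\nu)\lesssim\frac r{\sqrt L}+r^{1/4}e^{-L/4}\lesssim\frac r{\sqrt{r+L}} .$$

**Lower bound.** Let $k=\lceil12(r+L)\rceil$ and $\rho=\sqrt k/3\le2\sqrt{r+L}$. Let $\mu$ be uniform on the closed ball of radius $\rho$. By Tchakaloff's theorem [20], there is a probability measure $\nu$ on this ball with the same moments up to degree $k$ and with at most $\binom{r+k}r\le(2ek/r)^r$ atoms.

The balls of radius $\rho r/(4ek)$ around these atoms have total $\mu$-mass at most $\frac12$. Hence
$$\mathcal W_2(\mu,\nu)\gtrsim\frac{\rho r}k\asymp\frac r{\sqrt{r+L}} .$$

It remains to show that $\mathcal W_2(\widehat\mu,\widehat\nu)\le\varepsilon$. Consider the Hermite expansion
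$$\frac{\varphi(z-x)}{\varphi(z)}=\sum_\alpha\frac{x^\alpha\,\mathrm{He}_\alpha(z)}{\alpha!}.$$
For $|x|\le\rho$, its part with $|\alpha|\ge k$ has squared $L^2(\varphi)$ norm
$$\sum_{j\ge k}\frac{|x|^{2j}}{j!}\le\sum_{j\ge k}\Big(\frac e9\Big)^j\le2\cdot3^{-k}.$$
The terms with $|\alpha|<k$ integrate to zero against $\mu-\nu$, also after multiplication by $x$. With $\tau=3^{1-k/2}$, we obtain
$$\int|f_\mu-f_\nu|\le\tau,\qquad\int|f_\mu D_\mu-f_\nu D_\nu|\le\rho\tau .$$
As $|D_\nu|\le\rho$, it follows that $\int f_\mu|D_\mu-D_\nu|\le2\rho\tau$. A maximal coupling $(Z,Z')$ of $f_\mu$ and $f_\nu$ therefore satisfies $\mathbb E|D_\mu(Z)-D_\nu(Z')|\le3\rho\tau$. The difference is bounded by $2\rho$, and $k\ge12$, so
$$\mathcal W_2^2(\widehat\mu,\widehat\nu)\le6\rho^2\tau=2k\,3^{-k/2}\le e^{-k/4}\le\varepsilon^2.\qquad∎$$

## 6 Conclusions and future work

The law of the MMSE estimate determines the prior. In $\mathcal W_2$, we found the moduli of continuity of this correspondence in both directions, up to absolute constants. The forward instability is produced by rare components of the prior and, in high dimension, by empirical priors at the threshold where the denoiser starts to return its samples.

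Two questions remain open. For $1<p<2$ and $\varepsilon<1/R$, our forward bounds differ by a factor of at most $r^{1/4}$. Also, the results cover the output of the iteration (1) only when it reduces to one matched denoising step. We do not know whether the law of a general PnP fixed point determines the prior.
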